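\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ls}{\mathcal{L}^*}
\newcommand{\Pk}{\mbox{\rm (P$_{\kappa,\gamma}$)}}
\newcommand{\Pz}{\mbox{\rm (P$_{0,\gamma}$)}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Optimality Conditions without Tikhonov Term and Dependence on the Budget for Semilinear Parabolic Control Problems with a Pointwise-in-Time $L^1$ Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semilinear parabolic equation in dimension $n=2$ or $3$ is controlled on the whole domain under the constraint $\|u(t)\|_{L^1(\Omega)}\le\gamma$. The derivative of the nonlinearity is bounded below, and its growth is arbitrary. Casas and Kunisch proved existence and first order conditions for the tracking problem with a Tikhonov parameter $\kappa>0$. Under their hypotheses on the data, we prove the corresponding theorem for $\kappa=0$, where the controls are measures and the optimal states can be unbounded. Every local minimizer has a unique adjoint state, which is bounded. At almost every instant, either the target is met exactly or the whole budget is spent on the extremal set of the adjoint state. As $\kappa\to0$, the optimal values converge with order $(4-n)/(4+n)$, which is best possible under these hypotheses. For $\kappa=0$ we also compute the one-sided derivatives of the optimal value with respect to $\gamma$. For $\kappa>0$, we show that the second order sufficient condition on the critical cone gives a Lipschitz estimate in $L^\infty(Q)$ with respect to $\gamma$ at the reference control, in place of the known H\"older estimate in $L^2(Q)$.
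\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$, let $0<T<\infty$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. For $\kappa,\gamma>0$, Casas and Kunisch \cite{CK} analyzed the problem
\[
\Pk\qquad \min_{u\in U_\gamma}J(u):=F(y_u)+\frac\kappa2\|u\|^2_{L^2(Q)},\qquad F(y)=\frac12\|y-y_d\|^2_{L^2(Q)}.
\]
Here
\[
U_\gamma=\{u\in L^\infty(0,T;L^2(\Omega)):\|u(t)\|_{L^1(\Omega)}\le\gamma\text{ for a.a. }t\},
\]
and, with $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$, the state $y_u$ solves
\begin{equation}\label{state}
\partial_ty+Ay+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.
\end{equation}
They minimize over $U_\gamma\cap L^\infty(Q)$, which gives the same solutions \cite[Remark 4.7]{CK}. Their Theorem 3.1 and its corollaries provide a solution, an optimality system and the sparsity structure, with no growth restriction on $a$. The argument rests on a bound of order $1/\kappa$ for the controls in $L^\infty(Q)$, and they note that $\kappa>0$ is essential for it \cite[Remark 4.5]{CK}.

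Our main purpose is to remove the assumption $\kappa>0$ without adding any hypothesis on the data. The constraint then bounds the controls only in the space $\M$ of bounded, weakly$^*$ measurable functions from $(0,T)$ into the Radon measures $M(\Omega)=C_0(\Omega)^*$. Thus the problem becomes
\[
\Pz\qquad\min_{u\in\U_\gamma}F(y_u),\qquad \U_\gamma=\{u\in\M:\|u\|_\M\le\gamma\text{ and \eqref{state} has a solution}\}.
\]
Theorem \ref{main} shows that \Pz\ is solvable and that every local minimizer $\bar u$ has a bounded adjoint state $\bar\varphi$ with the following property. Put $\bar\lambda(t)=\|\bar\varphi(t)\|_{L^\infty(\Omega)}$. For almost every $t$, either $y_{\bar u}(t)=y_d(t)$, or
\[
\bar\lambda(t)>0,\qquad\|\bar u(t)\|_{M(\Omega)}=\gamma,\qquad\supp\bar u^\pm(t)\subset\{x:\bar\varphi(x,t)=\mp\bar\lambda(t)\}.
\]

The first obstacle is that solvability of \eqref{state} is a hidden constraint. For $n=3$ and $a=y^3$, for example, a stationary Dirac mass has no state \cite{BP}. Hence $\U_\gamma$ need not be weakly$^*$ closed, and the control-to-state map need not be defined on any neighborhood of $\bar u$. We replace differentiation by exact difference formulas along a Yosida approximation, which respects the constraint at each instant.

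The second obstacle is the adjoint equation. The state can be unbounded, and no integrability of the coefficient $\frac{\partial a}{\partial y}(x,t,y_{\bar u})$ is available. Neither is continuity of $\bar\varphi$, although $\bar\varphi$ has to be integrated against a measure. A duality estimate shows that the zero order term of the approximate adjoint equations cannot concentrate. Moreover, the positive and negative parts of $\bar\varphi$ have upper semicontinuous representatives, and this turns out to be enough.

We also study the dependence on the parameters. The optimal value of \Pk\ tends to that of \Pz\ with the sharp order $\kappa^{(4-n)/(4+n)}$, and $\int_0^T\bar\lambda\dt$ determines the one-sided derivatives of the latter value with respect to $\gamma$. For $\kappa>0$, \cite[Theorem 6.3]{CK} gives stability of order $|\gamma-\bar\gamma|^{1/2}$ in $L^2(Q)$ when $J''$ is positive on the critical cone. A Lipschitz estimate is obtained in \cite[Theorem 6.4]{CK} when $J''$ is positive on all of $L^2(Q)$ and the data are more regular. We obtain a Lipschitz estimate in $L^\infty(Q)$ under the first hypothesis alone. Second order conditions and stability estimates for the controls at $\kappa=0$ are not treated.

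The discretization of \Pk\ is studied in \cite{CKM}. Measure controls for linear parabolic equations appear in \cite{CCK,KPV}, and the constraint of \Pz\ is used for the two-dimensional Navier--Stokes system in \cite{CKNS}. For semilinear elliptic equations with measure controls, optimality conditions were derived under subcritical growth in \cite{CKell}, and for an exponential nonlinearity with Dirac masses at prescribed points in \cite{NSSD}. The closest work is that of Ponce and Wilmet \cite{PW}. Using the reduced limits of \cite{MP}, they prove existence for an elliptic problem with any monotone nonlinearity and a total variation cost. They also show that bounded targets give bounded optimal states, and they exclude a Lavrentiev gap for power nonlinearities and suitable targets. Our existence argument follows their idea of passing to the limit in the states rather than in the controls. The principal contribution here is the optimality system. We know of no earlier one for measure controls that admits both arbitrary growth and unbounded optimal states.

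Sections 2 and 3 deal with the state equation and the adjoint equation. The main theorem is proved in Section 4. Section 5 concerns the optimal value, and Section 6 contains the stability result for $\kappa>0$.

\section{The state equation with measure-valued controls}

Our assumptions are those of \cite{CK}. The coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic, and $y_0\in L^\infty(\Omega)$. The Carath\'eodory function $a$ is of class $C^2$ in its last variable, with derivatives $a_y$ and $a_{yy}$. For some $\omega\ge0$ and every $M>0$,
\begin{align}
&a_y(x,t,y)\ge-\omega\ \ \forall y\in\mathbb R,\qquad |a_y(x,t,y)|+|a_{yy}(x,t,y)|\le C_M\ \ \forall|y|\le M,\label{A1}\\
&a(\cdot,\cdot,0),\ y_d\in L^{\hat r}(0,T;L^{\hat p}(\Omega)),\qquad\hat r,\hat p\ge2,\quad\frac1{\hat r}+\frac n{2\hat p}<1.\label{A2}
\end{align}
Finally, $a_{yy}(x,t,\cdot)$ is uniformly continuous on bounded sets, uniformly in $(x,t)$. We abbreviate $a(\cdot,\cdot,y)$ by $a(y)$. By \cite[Theorem 2.1]{CK}, equation \eqref{state} has a unique solution in $W(0,T)\cap L^\infty(Q)$ for each $u\in L^\infty(0,T;L^2(\Omega))$, where $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Bounded sets of such controls have uniformly bounded states. Unless otherwise stated, $C$ depends only on the data and on an upper bound for $\gamma$.

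The space $\M$, normed by $\operatorname{ess\,sup}_t\|u(t)\|_{M(\Omega)}$, is the dual of $L^1(0,T;C_0(\Omega))$. We denote the pairing by $\langle\cdot,\cdot\rangle$ and the Jordan decomposition by $u(t)=u^+(t)-u^-(t)$.

Let $S(t)$ and $S^*(t)$ be the Dirichlet semigroups generated by $-A$ and $-A^*$. We use the following classical facts; see \cite[Chapters 4 and 6]{Ou} and \cite[Theorem III.10.1]{LSU}. Both semigroups are contractive on $L^q(\Omega)$ for $1\le q\le\infty$. They are strongly continuous on $C_0(\Omega)$ and on $L^q(\Omega)$ for $q<\infty$. Their kernels are nonnegative, bounded by $Ct^{-n/2}$, continuous on $(0,\infty)\times\bar\Omega\times\bar\Omega$, and zero when a space variable lies on $\Gamma$. For $b\in\mathbb R$ we set
\begin{align*}
(G_bg)(t)&=\int_0^te^{-b(t-s)}S(t-s)g(s)\dd s,\\
(G^*_bf)(t)&=\int_t^Te^{-b(s-t)}S^*(s-t)f(s)\dd s,
\end{align*}
and $G=G_0$, $G^*=G_0^*$. The operators $G$ and $G^*$ are compact on $L^1(Q)$. Indeed, a continuous cutoff of the kernel for $|t-s|<\delta$ changes them by at most $\delta$ in norm and leaves a continuous kernel.

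Interpolation gives
\begin{equation}\label{smooth}
\|S(t)\mu\|_{L^q(\Omega)}\le Ct^{-\frac n2(1-\frac1q)}\|\mu\|_{M(\Omega)},\qquad\|S^*(t)f\|_{L^\infty(\Omega)}\le Ct^{-\frac n{2q}}\|f\|_{L^q(\Omega)}.
\end{equation}
Put $X=L^\infty(0,T;L^2(\Omega))+L^{\hat r}(0,T;L^{\hat p}(\Omega))$ and $\alpha=\min\{1-\frac n4,1-\frac1{\hat r}-\frac n{2\hat p}\}>0$. By \eqref{smooth} and H\"older's inequality,
\begin{equation}\label{short}
\int_t^{\min\{t+h,T\}}\big\|S^*(s-t)|f(s)|\big\|_{L^\infty(\Omega)}\dd s\le Ch^\alpha\|f\|_X,\qquad0<h\le T.
\end{equation}

Given $u\in\M$, we call $y\in L^1(Q)$ a solution of \eqref{state} if $a(y)\in L^1(Q)$ and
\[
y=S(\cdot)y_0+G(u-a(y)).
\]
The variational solutions mentioned above have this property. We also need a formulation with test functions. Let $D\subset H_0^1(\Omega)$ be the domain of the generator of $S^*$ in $C_0(\Omega)$, let $\Ls=-\partial_t+A^*$, and set
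\[
Z=\{\zeta\in C^1([0,T];C_0(\Omega))\cap C([0,T];D):\zeta(T)=0\}.
\]
This space is dense in $\{\zeta\in C([0,T];C_0(\Omega)):\zeta(T)=0\}$ and in $L^1(0,T;C_0(\Omega))$. It contains $G^*f$ for every $f\in C^1([0,T];C_0(\Omega))$, and $\zeta=G^*\Ls\zeta$ for $\zeta\in Z$. By Fubini's theorem, a function with $y,a(y)\in L^1(Q)$ is therefore a solution if and only if
\begin{equation}\label{weak}
\ell_y(\zeta):=\int_Q\big(y\,\Ls\zeta+a(y)\zeta\big)\dx\dt-\int_\Omega y_0\zeta(0)\dx=\langle u,\zeta\rangle\qquad\forall\zeta\in Z.
\end{equation}

We begin with a version of Kato's inequality.

\begin{lemma}\label{kato}
Let $g\in\M$ or $g\in L^1(Q)$, and let $c$ be measurable with $c\ge b\in\mathbb R$. If $w,cw\in L^1(Q)$ and $w=G(g-cw)$, then
\[
w^\pm+G_b\big((c-b)w^\pm\big)\le G_bg^\pm\quad\text{a.e. in }Q.
\]
The same is true with $G^*,G_b^*$ in place of $G,G_b$.
\end{lemma}

\begin{proof}
Since $G=G_b+bG_bG$, we have $w=G_b(g-(c-b)w)$. After multiplication by $e^{bt}$ we may assume $b=0$. Choose bounded functions $p_k\ge0$, $m_k\ge0$ and $h_k$ with $Gp_k\to Gg^+$, $Gm_k\to Gg^-$ and $h_k\to cw$ in $L^1(Q)$. Truncations serve for integrable functions, and $S(1/k)g^\pm(t)$ for measures. Then $w_k=G(p_k-m_k-h_k)$ belongs to $W(0,T)\cap L^\infty(Q)$ and tends to $w$ in $L^1(Q)$.

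Let $\beta\in C^2(\mathbb R)$ be convex, with $\beta=0$ on $(-\infty,0]$ and $0\le\beta'\le1$. We test the equation for $w_k$ with $\beta'(w_k)G^*f$, where $0\le f\in L^\infty(Q)$. The term containing $\beta''$ is nonnegative, so
\[
\int_Q\beta(w_k)f\dx\dt\le\int_Q\big(p_k-\beta'(w_k)h_k\big)G^*f\dx\dt.
\]
Thus $\beta(w_k)+G(\beta'(w_k)h_k)\le Gp_k$, and in the limit $\beta(w)+G(\beta'(w)cw)\le Gg^+$. Letting $\beta'$ increase to $\chi_{(0,\infty)}$ proves the claim for $w^+$. The other claims follow by changing signs and reversing time.
\end{proof}

\begin{corollary}\label{basic}
Each $u\in\M$ has at most one state $y_u$, and
\begin{align}
\|y_{u_1}-y_{u_2}\|_{L^\infty(0,T;L^{5/2}(\Omega))}&\le C\|u_1-u_2\|_\M&&\forall u_1,u_2\in\U_\gamma,\label{lip}\\
\|a(y_{u_1})-a(y_{u_2})\|_{L^1(Q)}&\le C\|u_1-u_2\|_{L^1(Q)}&&\forall u_1,u_2\in U_\gamma.\label{abs}
\end{align}
The set $\{y_u:u\in U_\gamma\}$ is relatively compact in $L^2(Q)$.
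\end{corollary}

\begin{proof}
The difference $w$ of two states satisfies $w=G(u_1-u_2-cw)$, where $c\ge-\omega$ is a difference quotient of $a$. Lemma \ref{kato} gives $|w|\le e^{\omega T}G|u_1-u_2|$. Uniqueness and \eqref{lip} follow from \eqref{smooth}, because $\frac n2\cdot\frac35<1$. For $u_i\in U_\gamma$, testing with Lipschitz approximations of $\sign w$ yields
\[
\|(c+\omega)w\|_{L^1(Q)}\le\|u_1-u_2\|_{L^1(Q)}+\omega\|w\|_{L^1(Q)}\le C\|u_1-u_2\|_{L^1(Q)},
\]
whence \eqref{abs}. Taking $u_2=0$, we see that $u-a(y_u)$ is bounded in $L^1(Q)$ and $y_u$ is bounded in $L^{5/2}(Q)$ for $u\in U_\gamma$. The compactness of $G$ and interpolation finish the proof.
\end{proof}

The next construction is the Yosida approximation from the theory of accretive operators in $L^1$, applied to the whole parabolic operator. Its value here lies in the separate bounds for the positive and negative parts of the control.

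\begin{theorem}\label{yosida}
For $u\in\U_\gamma$ and $b\ge1$ there exists $u_b\in U_\gamma$ such that
\begin{equation}\label{yos}
u_b^\pm\le bG_bu^\pm,\qquad\|u_b\|_{L^2(Q)}\le Cb^{\frac n4},\qquad\|y_{u_b}-y_u\|_{L^2(Q)}\le Cb^{\frac n4-1}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{lip}, $y_u\in L^\infty(0,T;L^2(\Omega))$. Hence the equation
\[
\partial_tz+Az+a(z)=(b+\omega)(y_u-z),\qquad z=0\text{ on }\Sigma,\quad z(0)=y_0,
\]
has a solution $z\in W(0,T)\cap L^\infty(Q)$. The difference $w=y_u-z$ satisfies $w=G(u-(c+b+\omega)w)$ with $c\ge-\omega$. Lemma \ref{kato} gives $w^\pm\le G_bu^\pm$. Put $u_b=bw$. Then
\[
\|u_b(t)\|_{L^1(\Omega)}\le\gamma\int_0^tbe^{-bs}\dd s\le\gamma,\qquad\|w(t)\|_{L^2(\Omega)}\le C\int_0^te^{-bs}s^{-\frac n4}\dd s\le Cb^{\frac n4-1}.
\]
Finally, $z$ is the state of $(1+\omega/b)u_b$. So $\|z-y_{u_b}\|_{L^2(Q)}\le C/b$ by \eqref{lip}.
\end{proof}

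A limit of states need not belong to the weak$^*$ limit of the controls. In the elliptic case it belongs to a reduced limit, whose mass is not larger \cite{MP,PW}. We need such a bound at each instant, and we obtain it with the truncations familiar from renormalized solutions.

\begin{theorem}\label{closed}
Let $u_k\in U_{\gamma_k}$, where $\gamma_k\to\gamma$. Assume that $u_k\stackrel*\rightharpoonup\sigma$ in $\M$ and $y_k=y_{u_k}\to y$ in $L^2(Q)$. Then $y=y_u$ for some $u\in\U_\gamma$, and
\begin{equation}\label{defect}
\|u(t)\|_{M(\Omega)}+\|\sigma(t)-u(t)\|_{M(\Omega)}\le\gamma\quad\text{for a.a. }t.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $y_k\to y$ a.e. Then $a(y)\in L^1(Q)$ by \eqref{abs} and Fatou's lemma. Fix an even convex $\beta\in C^2(\mathbb R)$ with $\beta=0$ on $[-1,1]$ and $\beta'=1$ on $[2,\infty)$. For $m>\|y_0\|_{L^\infty(\Omega)}$ put $\beta_m(s)=m\beta(s/m)$ and $\tau_m(s)=s-\sign(s)\beta_m(s)$. Then
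\[
\tau_m'=1-|\beta_m'|,\qquad|\tau_m''|=\beta_m'',\qquad\beta_m(s)\le s^2/m,\qquad|\beta_m'(s)|\le|s|/m.
\]
Take $\zeta_1,\zeta_2\in Z$ and set $\theta(t)=\max_i\|\zeta_i(t)\|_{C_0(\Omega)}$. This function is Lipschitz, and $\theta(T)=0$. In this proof $C$ may depend on $\zeta_1,\zeta_2$. Write $q_k=\sum a_{ij}\partial_{x_i}y_k\partial_{x_j}y_k\ge0$. Testing \eqref{state} with $\theta\beta_m'(y_k)$ gives
\[
\int_Q\theta\big[\beta_m''(y_k)q_k+\beta_m'(y_k)a(y_k)\big]\dx\dt=\int_Q\big[\theta'\beta_m(y_k)+\theta\beta_m'(y_k)u_k\big]\dx\dt.
\]
By \eqref{A1}, $|a(s)|\le\sign(s)a(s)+2(|a(0)|+\omega|s|)$ for $s\ne0$. Since $y_k$ is bounded in $L^2(Q)$, we obtain
\begin{equation}\label{tail}
\int_Q\theta\big[\beta_m''(y_k)q_k+|\beta_m'(y_k)a(y_k)|\big]\dx\dt\le\int_Q\theta|\beta_m'(y_k)u_k|\dx\dt+\frac Cm.
\end{equation}
Next, testing with $\tau_m'(y_k)\zeta$ for $\zeta\in Z$ gives
\begin{align*}
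\ell_{m,k}(\zeta)&:=\int_Q\big[\tau_m(y_k)\Ls\zeta+\tau_m'(y_k)a(y_k)\zeta\big]\dx\dt-\int_\Omega y_0\zeta(0)\dx\\
&=\int_Q\big[\tau_m'(y_k)u_k-\tau_m''(y_k)q_k\big]\zeta\dx\dt.
\end{align*}
The second expression yields
\[
|\ell_{m,k}(\zeta_1)|\le\int_Q\theta\big[(1-|\beta_m'(y_k)|)|u_k|+\beta_m''(y_k)q_k\big]\dx\dt.
\]
Comparing the first expression with \eqref{weak} for $y_k$ yields
\[
|\langle u_k,\zeta_2\rangle-\ell_{m,k}(\zeta_2)|\le\int_Q\theta|\beta_m'(y_k)a(y_k)|\dx\dt+\frac Cm.
\]
By \eqref{tail}, the sum of the two left-hand sides is at most $\gamma_k\int_0^T\theta\dt+C/m$. We let $k\to\infty$ and then $m\to\infty$. Dominated convergence applies, first because $\tau_m'$ has compact support and then because $a(y)\in L^1(Q)$. The result is
\[
|\ell_y(\zeta_1)|+|\langle\sigma,\zeta_2\rangle-\ell_y(\zeta_2)|\le\gamma\int_0^T\max_i\|\zeta_i(t)\|_{C_0(\Omega)}\dt.
\]
With $\zeta_2=0$ we see that $\ell_y$ extends to some $u\in\M$, so $y=y_u$ by \eqref{weak}. The full inequality says that $(u,\sigma-u)$ has norm at most $\gamma$ in the dual of $L^1(0,T;C_0(\Omega)^2)$, with the maximum norm on the product. This is \eqref{defect}.
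\end{proof}

Corollary \ref{basic} and the last two theorems have the following consequence.

\begin{corollary}\label{compact}
The set $Y_\gamma=\{y_u:u\in\U_\gamma\}$ is the closure of $\{y_u:u\in U_\gamma\}$ in $L^2(Q)$, and it is compact. If $\gamma_k\to\gamma$ and $y_k\in Y_{\gamma_k}$, then a subsequence converges in $L^2(Q)$ to an element of $Y_\gamma$.
\end{corollary}

\section{Analysis of the adjoint equation}

For $v,\tilde v\in U_\gamma$ we introduce
\begin{equation}\label{cf}
c=\int_0^1a_y\big(y_v+s(y_{\tilde v}-y_v)\big)\dd s\in L^\infty(Q),\qquad f=\frac{y_v+y_{\tilde v}}2-y_d.
\end{equation}
Let $\varphi[v,\tilde v]\in W(0,T)$ be the solution of $\Ls\varphi+c\varphi=f$, $\varphi(T)=0$. Thus $\varphi[v,v]$ is the usual adjoint state of $v$. Testing with $y_{\tilde v}-y_v$ gives the exact formula
\begin{equation}\label{secant}
F(y_{\tilde v})-F(y_v)=\int_Q\varphi[v,\tilde v](\tilde v-v)\dx\dt.
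\end{equation}

Functions $\psi\in C([0,T];L^1(\Omega))$ with $\psi(T)=0$ are extended by zero for $t>T$. For $0<h\le T$ we put
\[
(R_h\psi)(t)=S^*(h)\psi(t+h).
\]
The operator $R_h$ is bounded from this space into $C([0,T];C_0(\Omega))$. Below, $R_h\varphi^\pm$ means $R_h(\varphi^\pm)$.

\begin{theorem}\label{adjoint}
For each $y\in Y_\gamma$ there is exactly one $\varphi=\varphi_y\in L^1(Q)$ such that
\begin{equation}\label{adj}
a_y(y)\varphi\in L^1(Q),\qquad\varphi=G^*\big(y-y_d-a_y(y)\varphi\big).
\end{equation}
It belongs to $L^\infty(Q)\cap L^2(0,T;H_0^1(\Omega))\cap C([0,T];L^1(\Omega))$. For all $t$ and $0<h\le T$,
\begin{equation}\label{sub}
|\varphi(t)|\le C,\qquad\varphi^\pm(t)\le(R_h\varphi^\pm)(t)+Ch^\alpha\qquad\text{a.e. in }\Omega.
\end{equation}
The functions $\varphi[v,\tilde v]$ also satisfy \eqref{sub}.

Set $\lambda_y(t)=\|\varphi_y(t)\|_{L^\infty(\Omega)}$. Let $v_k,\tilde v_k\in U_{\gamma'}$ for some $\gamma'>0$, and assume that both $y_{v_k}$ and $y_{\tilde v_k}$ tend to $y$ in $L^2(Q)$. Then $\varphi_k=\varphi[v_k,\tilde v_k]$ satisfies
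\begin{equation}\label{conv}
\varphi_k\to\varphi_y\text{ in }C([0,T];L^q(\Omega))\ \ \forall q<\infty,\qquad\|\varphi_k(\cdot)\|_{L^\infty(\Omega)}\to\lambda_y\text{ in }L^1(0,T).
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{kato} with $g=0$. Sequences $v_k,\tilde v_k$ as in the statement exist by Theorem \ref{yosida}. We take any such sequences and define $c_k,f_k$ by \eqref{cf}.

{\em Step I - Bounds.} By \eqref{lip}, $f_k$ is bounded in $X$. Put $g_k=(c_k+\omega)|\varphi_k|\ge0$. Lemma \ref{kato} and \eqref{short} give
\begin{equation}\label{potential}
|\varphi_k|+G^*g_k\le e^{\omega T}G^*|f_k|\le C.
\end{equation}
Since $c_k\ge-\omega$, the energy estimate bounds $\varphi_k$ in $L^2(0,T;H_0^1(\Omega))$. For the same reason, the comparison principle gives
\[
\varphi_k^\pm(t)\le e^{\omega h}\Big[S^*(h)\varphi_k^\pm(t+h)+\int_t^{\min\{t+h,T\}}S^*(s-t)|f_k(s)|\dd s\Big].
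\]
With \eqref{short} and \eqref{potential} this proves \eqref{sub} for $\varphi_k$, and equally for any $\varphi[v,\tilde v]$.

{\em Step II - Equi-integrability of $c_k\varphi_k$.} Let $M_0=\|y_0\|_{L^\infty(\Omega)}$. Then $|y_{v_k}|\le M_0+G|v_k-a(y_{v_k})|$. From Fubini's theorem, \eqref{potential} and \eqref{abs} we obtain
\[
\int_Qg_k\big(|y_{v_k}|-M_0\big)^+\dx\dt\le\int_Q|v_k-a(y_{v_k})|\,G^*g_k\dx\dt\le C.
\]
The same holds for $\tilde v_k$. Hence the integral of $g_k$ over the set where $\max\{|y_{v_k}|,|y_{\tilde v_k}|\}>M_0+m$ is at most $C/m$. Outside this set, \eqref{A1} bounds $g_k$ by a constant $K_m$ independent of $k$. Consequently $\int_Eg_k\dx\dt\le K_m|E|+C/m$ for all measurable $E\subset Q$ and all $m>0$. So $c_k\varphi_k$ is bounded in $L^1(Q)$ and equi-integrable.

{\em Step III - Passage to the limit.} We have $\varphi_k=G^*(f_k-c_k\varphi_k)$, and $G^*$ is compact. Along a subsequence, $\varphi_k\to\varphi$ in $L^1(Q)$ and a.e., and $c_k\to a_y(y)$ a.e. Vitali's theorem gives $c_k\varphi_k\to a_y(y)\varphi$ in $L^1(Q)$, which proves \eqref{adj}. Since $G^*$ is bounded from $L^1(Q)$ into $C([0,T];L^1(\Omega))$, the functions $\varphi_k$ converge in the latter space. By uniqueness the whole sequence converges. The bounds of Step I pass to the limit, and the first part of \eqref{conv} follows by interpolation.

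Let $\lambda_k(t)=\|\varphi_k(t)\|_{L^\infty(\Omega)}$. Then $\liminf_k\lambda_k(t)\ge\lambda_y(t)$ for every $t$, so $(\lambda_y-\lambda_k)^+\to0$ in $L^1(0,T)$. On the other hand, \eqref{sub} and the uniform convergence $R_h|\varphi_k|\to R_h|\varphi|$ imply
\[
\limsup_{k\to\infty}\int_0^T\lambda_k\dt\le\int_0^T\big\|(R_h|\varphi|)(t)\big\|_{C_0(\Omega)}\dt+Ch^\alpha\le\int_0^T\lambda_y\dt+Ch^\alpha.
\]
Letting $h\to0$ completes the proof of \eqref{conv}.
\end{proof}

Inequality \eqref{sub} plays the role of the mean value inequality for subharmonic functions. It assigns a value to $\varphi_y$ at every point.

\begin{lemma}\label{precise}
Let $y\in Y_\gamma$ and $\varphi=\varphi_y$. The limits
\[
P^\pm(x,t)=\lim_{h\searrow0}(R_h\varphi^\pm)(x,t)
\]
exist at every point of $\bar Q$. The functions $P^\pm$ are bounded, nonnegative and upper semicontinuous. They vanish for $x\in\Gamma$ and agree with $\varphi^\pm$ a.e. in $Q$. For almost every $t$,
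\begin{equation}\label{Pbound}
P^+(x,t)+P^-(x,t)\le\lambda_y(t)\qquad\forall x\in\bar\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<h'<h$. We write \eqref{sub} at time $t+h'$ with step $h-h'$ and apply $S^*(h')$. This gives $R_{h'}\varphi^\pm\le R_h\varphi^\pm+Ch^\alpha$ everywhere. Hence the limit exists and equals $\inf_h(R_h\varphi^\pm+Ch^\alpha)$, an infimum of continuous functions. It agrees with $\varphi^\pm$ a.e., because $(R_h\varphi^\pm)(t)\to\varphi^\pm(t)$ in $L^1(\Omega)$. Finally, $P^+(x,t)+P^-(x,t)\le\liminf_{h\searrow0}\lambda_y(t+h)$. The right-hand side is at most $\lambda_y(t)$ at each Lebesgue point of $\lambda_y$.
\end{proof}

From now on, point values of $\varphi_y$ refer to the Borel representative
\begin{equation}\label{rep}
\varphi_y(x,t)=\lim_{h\searrow0}(R_h\varphi_y)(x,t)=P^+(x,t)-P^-(x,t).
\end{equation}
We also set $\Lambda(y)=\int_0^T\lambda_y\dt$ and record that, for every $\gamma'>0$,
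\begin{equation}\label{dual}
\inf_{v\in U_{\gamma'}}\int_Q\varphi_yv\dx\dt=-\gamma'\Lambda(y).
\end{equation}
The inequality $\ge$ is clear. For the converse, the sets $E(t)=\{x:|\varphi_y(x,t)|>\lambda_y(t)-\varepsilon\}$ have positive measure. Take $v(t)=-\gamma'\sign(\varphi_y(t))\chi_{E(t)}/\max\{|E(t)|,\delta\}$, and let first $\delta\to0$ and then $\varepsilon\to0$.

\section{Existence and first order optimality conditions for $\kappa=0$}

We call $\bar u\in\U_\gamma$ a local minimizer of \Pz\ if there is $\varepsilon>0$ such that
\[
F(y_{\bar u})\le F(y_u)\qquad\forall u\in\U_\gamma\text{ with }\int_0^T\|u(t)-\bar u(t)\|_{M(\Omega)}\dt\le\varepsilon.
\]
Since $\U_\gamma$ is bounded in $\M$, every other finite exponent in time leads to the same notion.

\begin{theorem}\label{main}
Under the assumptions of Section 2, \Pz\ has a solution. Let $\bar u$ be any local minimizer and $\bar y$ its state. Then the equation
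\[
-\partial_t\bar\varphi+A^*\bar\varphi+a_y(\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\qquad\bar\varphi=0\ \text{ on }\Sigma,\qquad\bar\varphi(T)=0,
\]
has a unique solution in the sense of \eqref{adj}, and $\bar\varphi\in L^\infty(Q)\cap L^2(0,T;H_0^1(\Omega))$. With the point values \eqref{rep},
\begin{equation}\label{vi}
\int_0^T\!\!\int_\Omega\bar\varphi(\cdot,t)\dd\big(u(t)-\bar u(t)\big)\dt\ge0\qquad\forall u\in\M\text{ with }\|u\|_\M\le\gamma.
\end{equation}
Put $\bar\lambda(t)=\|\bar\varphi(t)\|_{L^\infty(\Omega)}$. For almost every $t$ the following holds.
\begin{itemize}
\item[(i)] If $\bar\lambda(t)>0$, then $K^\pm(t)=\{x\in\Omega:\bar\varphi(x,t)=\mp\bar\lambda(t)\}$ are disjoint compact subsets of $\Omega$, and
\[
\|\bar u(t)\|_{M(\Omega)}=\gamma,\qquad\supp\bar u^\pm(t)\subset K^\pm(t).
\]
\item[(ii)] If $\bar\lambda(t)=0$, then $\bar y(t)=y_d(t)$ a.e. in $\Omega$.
\end{itemize}
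\end{theorem}

\begin{proof}
A solution exists because $F$ is continuous on the compact set $Y_\gamma$. Theorem \ref{adjoint} provides $\bar\varphi=\varphi_{\bar y}$. Let $P^\pm$ be the associated functions from Lemma \ref{precise}, and let $u_b$ be the approximations of $\bar u$ from Theorem \ref{yosida}. Fix $v\in U_\gamma$.

{\em Step I - An approximate variational inequality.} For $s\in(0,1)$ put $v_{b,s}=u_b+s(v-u_b)\in U_\gamma$. By Corollary \ref{compact}, there are $u^s\in\U_\gamma$ and a sequence $b\to\infty$ along which $y_{v_{b,s}}\to y_{u^s}$ and $y_{u_b}\to\bar y$, in $L^2(Q)$ and a.e. From \eqref{abs} and \eqref{weak} we get, for $\zeta\in Z$,
\[
\|a(y_{v_{b,s}})-a(y_{u_b})\|_{L^1(Q)}\le Cs,\qquad\Big|\int_Q(y_{v_{b,s}}-y_{u_b})\Ls\zeta\dx\dt\Big|\le Cs\|\zeta\|_{C(\bar Q)}.
\]
Both bounds pass to the limit, the first by Fatou's lemma. Using \eqref{weak} again, we find $|\langle u^s-\bar u,\zeta\rangle|\le Cs\|\zeta\|_{C(\bar Q)}$ for all $\zeta\in Z$. By density,
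\[
\int_0^T\|u^s(t)-\bar u(t)\|_{M(\Omega)}\dt\le Cs.
\]
Hence $F(y_{u^s})\ge F(\bar y)$ for small $s$.

For $s=1/k$ and large $k$ we can therefore choose $b_k\ge k$ such that $u_k=u_{b_k}$ and $v_k=v_{b_k,1/k}$ satisfy $F(y_{v_k})-F(y_{u_k})\ge-1/k^2$. With $\varphi_k=\varphi[u_k,v_k]$, formula \eqref{secant} gives
\begin{equation}\label{approxvi}
-\int_Q\varphi_kv\dx\dt\le\frac1k-\int_Q\varphi_ku_k\dx\dt\le\frac1k+\int_Q\big(\varphi_k^-u_k^++\varphi_k^+u_k^-\big)\dx\dt.
\end{equation}
By \eqref{yos} and \eqref{lip}, both $y_{u_k}$ and $y_{v_k}$ tend to $\bar y$ in $L^2(Q)$. So \eqref{conv} applies.

{\em Step II - The limit in \eqref{approxvi}.} The argument is in the spirit of Hartogs' lemma. Fix $h$. We use \eqref{sub}, the uniform convergence $R_h\varphi_k^\mp\to R_h\bar\varphi^\mp$, the bound $\|u_k\|_{L^1(Q)}\le\gamma T$, and then the first inequality in \eqref{yos}. As $k\to\infty$,
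\begin{align*}
\int_Q\varphi_k^\mp u_k^\pm\dx\dt&\le\int_Q(R_h\bar\varphi^\mp)u_k^\pm\dx\dt+Ch^\alpha+o(1)\\
&\le\big\langle\bar u^\pm,b_kG^*_{b_k}R_h\bar\varphi^\mp\big\rangle+Ch^\alpha+o(1).
\end{align*}
For $\psi\in C([0,T];C_0(\Omega))$, the functions $bG_b^*\psi$ are uniformly bounded, and $(bG_b^*\psi)(t)\to\psi(t)$ in $C_0(\Omega)$ for each $t<T$ as $b\to\infty$. Thus the last pairing tends to $\langle\bar u^\pm,R_h\bar\varphi^\mp\rangle$. Now we let $h\to0$. Lemma \ref{precise} and dominated convergence yield
\[
-\int_Q\bar\varphi v\dx\dt\le\int_0^TH(t)\dt,\qquad H(t):=\int_\Omega P^-(\cdot,t)\dd\bar u^+(t)+\int_\Omega P^+(\cdot,t)\dd\bar u^-(t).
\]

{\em Step III - Proof of (i) and \eqref{vi}.} Neither $\bar\varphi$ nor $H$ depends on $v$. Hence \eqref{dual} gives $\gamma\int_0^T\bar\lambda\dt\le\int_0^TH\dt$. On the other hand, \eqref{Pbound} implies
\[
H(t)\le\bar\lambda(t)\|\bar u(t)\|_{M(\Omega)}\le\gamma\bar\lambda(t)\quad\text{for a.a. }t.
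\]
So both of these inequalities are equalities for almost every $t$. If $\bar\lambda(t)>0$, it follows that $\|\bar u(t)\|_{M(\Omega)}=\gamma$ and that $\bar u^\pm(t)$ is concentrated on $\{x\in\bar\Omega:P^\mp(x,t)\ge\bar\lambda(t)\}$. This set is compact by upper semicontinuity, and it does not meet $\Gamma$. By \eqref{Pbound} and \eqref{rep} it equals $K^\pm(t)$. This proves (i).

For almost every $t$ we now have $|\bar\varphi(x,t)|\le\bar\lambda(t)$ at all $x$, and $\int_\Omega\bar\varphi(\cdot,t)\dd\bar u(t)=-\gamma\bar\lambda(t)$. This implies \eqref{vi}.

{\em Step IV - Proof of (ii).} Put $g=\bar y-y_d-a_y(\bar y)\bar\varphi\in L^1(0,T;L^1(\Omega))$ and $N=\{t\in(0,T):\bar\lambda(t)=0\}$. Almost every $t\in N$ is a Lebesgue point of $g$ and admits a sequence $h_j\searrow0$ with $t+h_j\in N$. For such $t$, \eqref{adj} gives
\[
0=\frac{\bar\varphi(t)-S^*(h_j)\bar\varphi(t+h_j)}{h_j}=\frac1{h_j}\int_t^{t+h_j}S^*(s-t)g(s)\dd s\longrightarrow g(t)\quad\text{in }L^1(\Omega).
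\]
Since $\bar\varphi(t)=0$, we have $g(t)=\bar y(t)-y_d(t)$.
\end{proof}

\section{Dependence of the optimal value on $\kappa$ and $\gamma$}

Let $V(\kappa,\gamma)$ denote the optimal value, for $\kappa\ge0$. For $\kappa>0$, the multiplier of \cite[Theorem 3.1]{CK} associated with a solution $u$ is $\mu=-\varphi[u,u]-\kappa u$. It satisfies $|\mu|\le|\varphi[u,u]|$ by \cite[Remark 3.3]{CK}. The next theorem identifies the system of Theorem \ref{main} as the limit of these optimality systems.

\begin{theorem}\label{tikh}
For $0<\kappa\le1$,
\begin{equation}\label{rate}
0\le V(\kappa,\gamma)-V(0,\gamma)\le C\kappa^{\frac{4-n}{4+n}}.
\end{equation}
For each larger exponent there are data satisfying our assumptions for which this estimate fails.

Let $\kappa_k\searrow0$, and let $u_k$ be corresponding global solutions, with states $y_k$, adjoint states $\varphi_k$ and multipliers $\mu_k$. Then there are a solution $\bar u$ of \Pz\ and a subsequence such that
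\[
(y_k,\varphi_k)\to(\bar y,\bar\varphi)\text{ in }L^2(Q)^2,\quad\|\mu_k(\cdot)\|_{L^\infty(\Omega)}\to\bar\lambda\text{ in }L^1(0,T),\quad u_k\stackrel*\rightharpoonup\sigma\text{ in }\M.
\]
Here $\sigma(t)=\bar u(t)$ for almost every $t$ with $\bar y(t)\ne y_d(t)$.
\end{theorem}

\begin{proof}
The lower bound holds because $U_\gamma\subset\U_\gamma$. Applying Theorem \ref{yosida} to a solution of \Pz, we get
\[
V(\kappa,\gamma)\le V(0,\gamma)+Cb^{\frac n4-1}+C\kappa b^{\frac n2}.
\]
The choice $b=\kappa^{-4/(4+n)}$ proves \eqref{rate}.

By Corollary \ref{basic} and Theorem \ref{closed}, a subsequence satisfies $u_k\stackrel*\rightharpoonup\sigma$ and $y_k\to y_{\bar u}$ in $L^2(Q)$, with $\bar u\in\U_\gamma$. Since $F(y_k)\le V(\kappa_k,\gamma)$, the control $\bar u$ is optimal. The claim about $\sigma$ follows from \eqref{defect} and Theorem \ref{main}, and the claim about $\varphi_k$ from \eqref{conv}. Moreover, $\mu_k(t)\to-\bar\varphi(t)$ in $L^1(\Omega)$ for a.a.\ $t$, so $\liminf_k\|\mu_k(t)\|_{L^\infty(\Omega)}\ge\bar\lambda(t)$. Together with $|\mu_k|\le|\varphi_k|$ and \eqref{conv}, this gives the convergence of the norms.

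It remains to show that the exponent is sharp. Let $\Omega$ be the unit ball, $A=-\Delta$, $a=0$, $y_0=0$ and $T=\gamma=1$. For $2-\frac n2<\rho<2$ put
\[
\psi(x,t)=(1-t)(1-|x|^\rho),\qquad\bar y=G\delta_0,\qquad y_d=\bar y+\Ls\psi,
\]
where $\delta_0$ is the stationary Dirac mass at the origin. Then $y_d\in L^\infty(0,T;L^2(\Omega))$, so \eqref{A2} holds, and $\psi=G^*(y_d-\bar y)$. For $u\in\U_1$ and $0<\varepsilon\le1$ let $m(t)=|u(t)|(\{|x|<\varepsilon\})\in[0,1]$. By convexity,
\[
F(y_u)-F(\bar y)\ge\langle\delta_0-u,\psi\rangle\ge\varepsilon^\rho\int_0^1(1-t)(1-m(t))\dt\ge0.
\]
Thus $V(0,1)=F(\bar y)$. For $u\in U_1$, the Cauchy--Schwarz inequality gives $\|u(t)\|^2_{L^2(\Omega)}\ge m(t)^2/(|\Omega|\varepsilon^n)$. With $\varepsilon=\kappa^{1/(\rho+n)}$ we obtain
\[
J(u)-V(0,1)\ge\varepsilon^\rho\int_0^1\Big[(1-t)(1-m(t))+\frac{m(t)^2}{2|\Omega|}\Big]\dt\ge c\,\kappa^{\frac\rho{\rho+n}},
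\]
where $c>0$ depends only on $n$. As $\rho\searrow2-\frac n2$, the exponent decreases to $\frac{4-n}{4+n}$.
\end{proof}

In this example $\delta_0$ is the only solution of \Pz, by strict convexity. So measures and unbounded optimal states do occur.

Next we show that $\Lambda$ is the marginal value of the budget. The formula is of Danskin's type, although no differentiable reduced cost is available.

\begin{theorem}\label{price}
Let $Y_\gamma^{\rm opt}$ be the set of globally optimal states of \Pz. The function $V_0=V(0,\cdot)$ is locally Lipschitz on $(0,\infty)$. At every $\gamma>0$ it has the right and left derivatives
\[
V_0'(\gamma+)=-\max_{y\in Y_\gamma^{\rm opt}}\Lambda(y),\qquad V_0'(\gamma-)=-\min_{y\in Y_\gamma^{\rm opt}}\Lambda(y).
\]
\end{theorem}

\begin{proof}
By Corollary \ref{compact}, $V_0(\gamma)=\inf_{u\in U_\gamma}F(y_u)$. Rescaling the controls and using \eqref{lip} shows that $V_0$ is locally Lipschitz. With the same corollary it follows that, for $\gamma_k\to\gamma$, any sequence $y_k\in Y^{\rm opt}_{\gamma_k}$ has a subsequence converging in $L^2(Q)$ to an element of $Y_\gamma^{\rm opt}$.

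The function $\Lambda$ is continuous on $Y_\gamma$. Indeed, let $y_k\to y$ in $Y_\gamma$. By Theorem \ref{yosida} and \eqref{conv} there are $v_k\in U_\gamma$ with $\|y_{v_k}-y_k\|_{L^2(Q)}+|\Lambda(y_{v_k})-\Lambda(y_k)|\le1/k$. Then \eqref{conv} gives $\Lambda(y_{v_k})\to\Lambda(y)$. Hence the maximum and the minimum are attained.

Let $\gamma_k'<\gamma_k''$ both tend to $\gamma$. Put $\delta_k=\gamma_k''-\gamma_k'$ and $D_k=(V_0(\gamma_k'')-V_0(\gamma_k'))/\delta_k$. Suppose that $y_k'\in Y^{\rm opt}_{\gamma_k'}$ and $y_k''\in Y^{\rm opt}_{\gamma_k''}$ converge in $L^2(Q)$ to $y'$ and $y''$. We claim that
\begin{equation}\label{sandwich}
-\Lambda(y'')\le\liminf_{k\to\infty}D_k\le\limsup_{k\to\infty}D_k\le-\Lambda(y').
\end{equation}
Choose $u_k\in U_{\gamma_k'}$ with $\|y_{u_k}-y_k'\|_{L^2(Q)}\le\delta_k^2$. For $v\in U_1$ we have $u_k+\delta_kv\in U_{\gamma_k''}$. By \eqref{secant}, \eqref{lip} and \eqref{conv},
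\[
D_k\le\int_Q\varphi[u_k,u_k+\delta_kv]\,v\dx\dt+C\delta_k\longrightarrow\int_Q\varphi_{y'}v\dx\dt.
\]
The upper bound follows from \eqref{dual}. For the lower bound, choose $v_k\in U_{\gamma_k''}$ with $\|y_{v_k}-y_k''\|_{L^2(Q)}\le\delta_k^2$, and put $\tilde v_k=(\gamma_k'/\gamma_k'')v_k\in U_{\gamma_k'}$. Then $\|\tilde v_k-v_k\|_\M\le\delta_k$, and in the same way
\[
-D_k\le\int_0^T\|\varphi[v_k,\tilde v_k](t)\|_{L^\infty(\Omega)}\dt+C\delta_k\longrightarrow\Lambda(y'').
\]

For the right derivative, take $\gamma_k'=\gamma$ and let $y_k'=y'$ maximize $\Lambda$ on $Y_\gamma^{\rm opt}$. Every subsequence has a further subsequence with $y_k''\to y''\in Y_\gamma^{\rm opt}$. Since $\Lambda(y'')\le\Lambda(y')$, \eqref{sandwich} forces $D_k\to-\Lambda(y')$. For the left derivative, take $\gamma_k''=\gamma$, let $y_k''=y''$ minimize $\Lambda$ on $Y_\gamma^{\rm opt}$, and argue likewise.
\end{proof}

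\section{Lipschitz stability of the optimal controls with respect to $\gamma$ for $\kappa>0$}

In this section $\kappa>0$ and $\bar\gamma>0$ are fixed, and the constants may depend on them. Local minimizers are meant in the sense of $L^r(0,T;L^2(\Omega))$, for a fixed $r\in(\frac4{4-n},\infty)$. By \cite[Corollary 2.3]{CK}, $J$ is of class $C^2$ on this space. With $\varphi=\varphi[u,u]$,
\[
J'(u)v=\int_Q(\varphi+\kappa u)v\dx\dt,\qquad J''(u)v^2=\int_Q\big[(1-a_{yy}(y_u)\varphi)z_v^2+\kappa v^2\big]\dx\dt,
\]
where $z_v$ solves the linearized state equation. The map $v\mapsto z_v$ is compact on $L^2(Q)$. Moreover, $J''(u)$ depends continuously on $u$ as a bilinear form on $L^2(Q)$; see the proof of \cite[Theorem 5.4]{CK}.

We call $u\in U_\gamma\cap L^\infty(Q)$ stationary for $\gamma$ if $J'(u)(v-u)\ge0$ for all $v\in U_\gamma$. For such $u$ put $w=-\varphi/\kappa$ and $\mu=-\varphi-\kappa u$. By \cite[Corollaries 3.2 and 3.5]{CK},
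\begin{equation}\label{soft}
u(t)=\sign(w(t))\big(|w(t)|-\vartheta(t)\big)^+,\qquad\vartheta(t)=\frac1\kappa\|\mu(t)\|_{L^\infty(\Omega)},
\end{equation}
and $\|u(t)\|_{L^1(\Omega)}=\gamma$ whenever $\vartheta(t)>0$. Equivalently, $\vartheta(t)=\Theta(w(t),\gamma)$, where
\[
\Theta(w,\gamma)=\min\Big\{s\ge0:\int_\Omega(|w|-s)^+\dx\le\gamma\Big\}.
\]

\begin{lemma}\label{boot}
Let $u_i$ be stationary for $\gamma_i\in[\bar\gamma/2,2\bar\gamma]$, $i=1,2$. Then
\begin{multline*}
\|u_1-u_2\|_{L^\infty(Q)}+\|w_1-w_2\|_{L^\infty(Q)}+\|\vartheta_1-\vartheta_2\|_{L^\infty(0,T)}\\
\le C\big(\|u_1-u_2\|_{L^2(Q)}+|\gamma_1-\gamma_2|\big).
\end{multline*}
\end{lemma}

\begin{proof}
By \eqref{sub} and \eqref{soft}, the adjoint states $\varphi_i$ and the controls $u_i$ are uniformly bounded. Hence so are the states $y_i$. The energy estimate gives $\|y_1-y_2\|_{L^\infty(0,T;L^2(\Omega))}\le C\|u_1-u_2\|_{L^2(Q)}$. Furthermore,
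\[
\big(\Ls+a_y(y_1)\big)(\varphi_1-\varphi_2)=y_1-y_2-\big(a_y(y_1)-a_y(y_2)\big)\varphi_2.
\]
Lemma \ref{kato}, \eqref{A1} and \eqref{short} now give the bound for $w_1-w_2$.

The definition of $\Theta$ implies $|\Theta(w,\gamma)-\Theta(\tilde w,\gamma)|\le\|w-\tilde w\|_{L^\infty(\Omega)}$. Let $\gamma<\gamma'$, and put $s=\Theta(w,\gamma)$ and $s'=\Theta(w,\gamma')\le s$. Suppose $s'<s$. The function $\eta(\xi)=\int_\Omega(|w|-\xi)^+\dx$ is convex. It satisfies $\eta(s)=\gamma$, $\eta(s')\le\gamma'$ and $\eta(M)=0$, where $M=\|w\|_{L^\infty(\Omega)}>s$. Therefore
\[
\frac{\gamma'-\gamma}{s-s'}\ge\frac{\eta(s')-\eta(s)}{s-s'}\ge\frac{\eta(s)-\eta(M)}{M-s}\ge\frac\gamma M.
\]
This proves the bound for $\vartheta_1-\vartheta_2$, and \eqref{soft} gives the one for $u_1-u_2$.
\end{proof}

Let $\bar u$ be stationary for $\bar\gamma$, with associated functions $\bar w,\bar\mu,\bar\vartheta$. Write $j=\|\cdot\|_{L^1(\Omega)}$, $I=\{t:j(\bar u(t))=\bar\gamma\}$ and $I^+=\{t:\bar\vartheta(t)>0\}$. The critical cone $C_{\bar u}$ of \cite{CK} consists of all $v\in L^2(Q)$ with
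\[
J'(\bar u)v=0,\qquad j'(\bar u(t);v(t))\le0\text{ a.e. on }I,\qquad j'(\bar u(t);v(t))=0\text{ a.e. on }I^+.
\]
Let $E_{\bar u}$ be the subspace of all $v\in L^2(Q)$ such that, for a.a.\ $t\in I^+$,
\[
v(t)=0\text{ a.e. on }\{|\bar w(t)|<\bar\vartheta(t)\},\qquad\int_\Omega\sign(\bar w(t))v(t)\dx=0.
\]
For $v\in C_{\bar u}$ and a.a.\ $t\in I^+$, \cite[Lemma 5.1]{CK} gives $\bar\vartheta|v|=\bar wv$ where $\bar u=0$. Hence $C_{\bar u}\subset E_{\bar u}$.

\begin{theorem}\label{stab}
Let $\kappa>0$ and let $\bar u$ be stationary for $\bar\gamma$.
\begin{itemize}
\item[(a)] Assume $J''(\bar u)v^2>0$ for all $v\in C_{\bar u}\setminus\{0\}$. Then there are $\varepsilon,\delta,L>0$ with the following property. For $|\gamma-\bar\gamma|<\delta$, problem \Pk\ has a local minimizer in $B=\{u:\|u-\bar u\|_{L^2(Q)}<\varepsilon\}$, and every $u_\gamma\in B$ that is stationary for $\gamma$ satisfies
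\[
\|u_\gamma-\bar u\|_{L^\infty(Q)}\le L|\gamma-\bar\gamma|.
\]
\item[(b)] Assume $J''(\bar u)v^2>0$ for all $v\in E_{\bar u}\setminus\{0\}$. Then $\varepsilon,\delta,L$ can be chosen so that $u_\gamma$ is unique and
\[
\|u_\gamma-u_{\gamma'}\|_{L^\infty(Q)}\le L|\gamma-\gamma'|\qquad\forall\gamma,\gamma'\in(\bar\gamma-\delta,\bar\gamma+\delta).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \cite[Theorem 5.3]{CK}, $\bar u$ is a strict local minimizer. By \cite[Theorem 6.1]{CK}, for every sequence $\gamma_k\to\bar\gamma$ it is the $L^2(Q)$ limit of local minimizers for $\gamma_k$. This gives the existence claim for any $\varepsilon$, provided $\delta$ is small. In view of Lemma \ref{boot}, it remains to prove the two estimates in the norm of $L^2(Q)$, for arbitrary stationary controls near $\bar u$. Uniqueness in (b) is then the case $\gamma=\gamma'$. We combine the rescaling of \cite[Section 6]{CK} with the usual contradiction argument for Legendre forms; see \cite{BS}.

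If an estimate fails, there are $\gamma_k,\gamma_k'\to\bar\gamma$ and corresponding stationary controls $u_k,u_k'\to\bar u$ in $L^2(Q)$ with
\[
\rho_k=\|u_k-u_k'\|_{L^2(Q)}>0,\qquad|\gamma_k-\gamma_k'|/\rho_k\to0.
\]
In case (a), $u_k'=\bar u$ and $\gamma_k'=\bar\gamma$. By Lemma \ref{boot}, the controls and the associated functions $w$ and $\vartheta$ converge uniformly. Put
\[
v_k=\frac1{\rho_k}\Big(\frac{\gamma_k'}{\gamma_k}u_k-u_k'\Big).
\]
Then $v_k-(u_k-u_k')/\rho_k\to0$ in $L^2(Q)$. So $\|v_k\|_{L^2(Q)}\to1$, and we may assume $v_k\rightharpoonup v$. Since $\frac{\gamma_k'}{\gamma_k}u_k\in U_{\gamma_k'}$ and $\frac{\gamma_k}{\gamma_k'}u_k'\in U_{\gamma_k}$, stationarity gives $J'(u_k')v_k\ge0\ge J'(u_k)v_k$. By the mean value theorem,
\begin{equation}\label{mono}
0\le J'(u_k')v_k\le\big[J'(u_k')-J'(u_k)\big]v_k=-\rho_k\big[J''(\bar u)v_k^2+o(1)\big].
\end{equation}
Write $J''(\bar u)v^2=\kappa\|v\|^2_{L^2(Q)}+\mathcal K(v)$, where $\mathcal K$ is weakly sequentially continuous. From \eqref{mono} we get $\kappa+\mathcal K(v)\le0$. Hence $v\ne0$, and $J''(\bar u)v^2\le0$ because $\|v\|_{L^2(Q)}\le1$. We reach a contradiction by showing that $v\in C_{\bar u}$ in case (a) and $v\in E_{\bar u}$ in case (b).

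{\em Case (a).} Inequality \eqref{mono} gives $J'(\bar u)v=0$. Since $\bar u+\rho_kv_k\in U_{\bar\gamma}$, convexity yields $j'(\bar u(t);v_k(t))\le0$ a.e. on $I$. This condition defines a closed convex subset of $L^2(Q)$, so $v$ satisfies it as well. By \eqref{soft}, $\bar\mu(t)\in\kappa\bar\vartheta(t)\,\partial j(\bar u(t))$. Therefore
\[
0=-J'(\bar u)v=\int_Q\bar\mu v\dx\dt\le\kappa\int_{I^+}\bar\vartheta(t)\,j'(\bar u(t);v(t))\dt.
\]
It follows that $j'(\bar u(t);v(t))=0$ a.e. on $I^+$, and $v\in C_{\bar u}$.

{\em Case (b).} Fix $\tau>0$. For large $k$, the functions $w$ and $\vartheta$ belonging to $u_k$ and $u_k'$ differ from $\bar w$ and $\bar\vartheta$ by less than $\tau/4$. By \eqref{soft}, $v_k=0$ a.e. on $\{|\bar w|<\bar\vartheta-\tau\}$. If $\bar\vartheta(t)>\tau$, both constraints are active at $t$, and $u_k(t)$ and $u_k'(t)$ have the sign of $\bar w(t)$ wherever they do not vanish. For such $t$,
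\[
\rho_k\int_\Omega\sign(\bar w(t))v_k(t)\dx=\frac{\gamma_k'}{\gamma_k}\gamma_k-\gamma_k'=0.
\]
Both linear conditions pass to the weak limit. Letting $\tau\to0$ gives $v\in E_{\bar u}$.
\end{proof}

\end{document}
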